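# THE LOSS FROM MULTILEVEL DISAGGREGATION IN CONVEX KNAPSACK PROBLEMS WITH BOUNDED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resource can be divided among $n$ items by solving one convex knapsack problem at each node of a hierarchy of families. We compare the outcome with the true optimum when each family is represented by its summed bounds and by its least cost with the item bounds ignored. Costs are measured in excess of the optimum without bounds. An unfavorable grouping can lose a factor of order $n$, even for identical quadratic costs. Suppose instead that the items are grouped uniformly at random, that sibling families have comparable sizes, and that the costs have comparable curvatures. We prove that the expected loss is then at most a constant factor, for all bounds and any number of levels. The quadratic case is a threshold. For $p$-th powers of the deviations from the unbounded optimum, the factor is bounded when $p\le2$ and can be of order $n^{p/2-1}$ when $p>2$.

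## 1. INTRODUCTION

This paper measures what is lost when the problem

$$(N):\qquad z=\min\Big\{\sum_{j\in J^0}G_j(x_j):\ \sum_{j\in J^0}x_j=P^0,\quad lb_j\le x_j\le ub_j,\ j\in J^0\Big\}$$

is solved through a hierarchy rather than all at once. The functions $G_j$ are convex and $|J^0|=n$.

Bitran and Hax [3] solve (N) by a sequence of relaxations without bounds, which often have closed form solutions. They remark that production planning uses (N) at two or more successive levels. These two observations suggest a natural way to aggregate. A set $F$ of items is treated as one item, with bounds $lb_F=\sum_{j\in F}lb_j$ and $ub_F=\sum_{j\in F}ub_j$ and with cost

$$G_F(s)=\min\Big\{\sum_{j\in F}G_j(x_j):\ \sum_{j\in F}x_j=s\Big\}.\tag{1}$$

The resource is divided among the largest families, each share is divided among subfamilies, and so on. For every objective tested in [3], a family is then described by four numbers, whatever its size.

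The resulting allocation $x^H$ is feasible, and it is optimal when the bounds play no role. In general it is not optimal. A single item with wide bounds can make a family look flexible although all its other items are tightly constrained, and that item must later absorb the whole error. The errors might also accumulate from level to level.

Let $x^1$ and $z^1$ be the solution and the value of (N) without bounds. For the strictly convex costs specified in section 2, we obtain the following results.

a) For every hierarchy and every grouping, $\|x^H-x^1\|_1$ is at most twice the least distance from $x^1$ to a feasible point (Theorem 2).

b) Suppose that sibling families differ in size by a factor of at most $\theta$, that all second derivatives lie in an interval $[\mu,\kappa\mu]$ with $\mu>0$, and that the items are assigned to the leaves uniformly at random. Then, with an absolute constant $C$,
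$$\mathbb E\sum_jG_j(x^H_j)-z^1\ \le\ C\,\theta^2\kappa^3\,(z-z^1).$$
Nothing is assumed about the bounds, the depth, or the number of children of a node (Theorem 7).

c) For identical quadratic costs, the factor in b) can be of order $n$ if either randomness or balance is given up. If the deviations from $x^1$ are raised to a power $p>2$, the worst factor for random balanced families is of order $n^{p/2-1}$ (Theorems 6 and 8).

Work on (N) since [3] has mostly concerned its exact solution; see [9]. Hierarchical planning systems are developed in [1] and [2]. They use different objectives at different levels, whereas (1) isolates the loss caused by the bounds. The theory of aggregation [10], [12] gives additive error bounds that depend on the data of the instance. Dempster et al. [5] prove asymptotic optimality of a two level scheduling system under assumptions on the distribution of the data. The closest idea that we know is that of Narayanan et al. [8], who split an allocation problem at random into subproblems with equal resources. Their analysis concerns one split of a fine grained problem. The loss in hierarchies of energy aggregators is studied numerically in [13]. We know of no earlier bound on the ratio in b) that is uniform in the bounds and in the depth.

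Three ideas in the proofs are borrowed. Lemma 1 follows the principle of Crandall and Tartar [4] that monotone maps which conserve a total are nonexpansive in the 1-norm. Lemma 4 adapts Kingman's martingale bound for queues [7]. Theorem 6 truncates the data and integrates over the truncation level, as in the Marcinkiewicz interpolation theorem.

## 2. THE ALGORITHM

We assume that (N) is feasible and that its bounds are finite. Each $G_j$ is strictly convex and differentiable on an open interval $X_j\supseteq[lb_j,ub_j]$, and the derivatives $DG_j$ have a common range $\Lambda$. Let $r_j:\Lambda\to X_j$ be the inverse of $DG_j$. It is continuous and increasing. A set used as a subscript on $r$, on an allocation or on a bound denotes the sum over that set. By the Kuhn-Tucker conditions for (1), $DG_F$ is the inverse of $r_F$. In particular $x^1_j=r_j(\lambda^1)$, where $r_{J^0}(\lambda^1)=P^0$.

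A *hierarchy* is a rooted tree with $n\ge2$ leaves in which every other node has at least two children. An *assignment* places one item at each leaf. We identify a node with the set of items below it.

**The Algorithm**

Initialization: Give the root the amount $x_{J^0}=P^0$.

Step 1: Choose a node $F$ that has an amount and whose children do not. Give its children $C$ the amounts that solve
$$\min\Big\{\sum_CG_C(x_C):\ \sum_Cx_C=x_F,\quad lb_C\le x_C\le ub_C\Big\}.$$

Step 2: If every leaf has an amount, stop and call these amounts $x^H$. Otherwise return to step 1.

The problem in step 1 has the form (N), and it is feasible because $lb_F\le x_F\le ub_F$.

Replacing $G_j(s)$ by $G_j(x_j^1+s)-\lambda^1s$ only translates the solutions. In the proofs we therefore take
$$x^1=0,\qquad P^0=0,\qquad r_j(0)=0,$$
and write $l_j,u_j$ for the translated bounds. The Kuhn-Tucker conditions of step 1 give a multiplier $\lambda_F\in\Lambda$ such that
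$$x_C=\max\{l_C,\ \min\{r_C(\lambda_F),u_C\}\}\quad\text{for every child }C\text{ of }F.\tag{2}$$
Replacing $G_j(s)$ by $G_j(-s)$ and reflecting the bounds changes the sign of the output. Hence every statement about lower bounds has a mirror image for upper bounds. We write $s_+=\max\{s,0\}$.

We first consider an arbitrary assignment.

**Lemma 1:** Let $x$ be the output of the algorithm. Let $x'$ be its output when the lower bounds are replaced by $l'_j\le l_j$, with $l'_j\in X_j$. Then
$$\sum_j(x'_j-x_j)_+=\sum_j(x_j-x'_j)_+\le\sum_j(l_j-l'_j).$$

*Proof:* We show from the root downward that every node satisfies $x_F\le x'_F$ or $x_F=l_F$. This holds at the root. If $x_F=l_F$, all children of $F$ are at their lower bounds. Suppose then that $x_F\le x'_F$.

If $\lambda'_F\le\lambda_F$, (2) gives $x'_C\le x_C$ for all children. Comparing the sums, equality holds for each of them. If $\lambda'_F>\lambda_F$, every child with $x_C>l_C$ satisfies
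$$x_C=\min\{r_C(\lambda_F),u_C\}\le\min\{r_C(\lambda'_F),u_C\}\le x'_C.$$
This completes the induction. At a leaf it gives $(x_j-x'_j)_+\le l_j-l'_j$, since $x'_j\ge l'_j$. The equality in the lemma holds because $x$ and $x'$ have the same sum. ∎

The next bound uses the two quantities that are compared in the first iteration of [3],
$$\Delta=\sum_j(x^1_j-ub_j)_+,\qquad\nabla=\sum_j(lb_j-x^1_j)_+.$$

**Theorem 2:** For every hierarchy, every assignment and every feasible $y$,
$$\|x^H-x^1\|_1\le2(\Delta+\nabla)\le2\|y-x^1\|_1.$$
Consequently $\|x^H-x^1\|_p^p\le2^pn^{p-1}\|y-x^1\|_p^p$ for all $p\ge1$.

*Proof:* Replace each $l_j$ by $\min\{l_j,0\}$, and then each $u_j$ by $\max\{u_j,0\}$. By Lemma 1 and its mirror image, these changes move the output by at most $2\nabla$ and $2\Delta$ in the 1-norm. With the new bounds, (2) holds with $\lambda_F=0$ at every node, so the output is $0$. The second inequality follows from $|y_j|\ge(l_j)_++(-u_j)_+$. Finally, $\|x^H\|_p\le\|x^H\|_1$ and $\|y\|_1\le n^{1-1/p}\|y\|_p$. ∎

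To improve on the factor $n^{p-1}$ we use two conditions, with constants $\theta,\kappa\ge1$:

$$|C|\le\theta|S|\quad\text{whenever the nodes }C\text{ and }S\text{ have the same parent},\tag{3}$$

$$|r_i(\lambda)-x^1_i|\le\kappa\,|r_j(\lambda)-x^1_j|\quad\text{for all }i,j\in J^0\text{ and }\lambda\in\Lambda.\tag{4}$$

Each of the seven objectives tested in [3], written as a cost on its natural domain, has $r_j(\lambda)=a_j+w_jh(\lambda)$ with $w_j>0$ and a common function $h$. For these objectives (4) holds with $\kappa=\max_jw_j/\min_jw_j$. We put $\gamma=\theta\kappa$.

Fix an item $j$, and let $\{j\}=F_0\subset F_1\subset\dots\subset F_d=J^0$ be the path from its leaf to the root. List the siblings of $F_0$, then those of $F_1$, and so on, as $S_1,\dots,S_M$. These sets partition $J^0-\{j\}$.

**Lemma 3:** Assume (3) and (4), and let $K>0$. If the output satisfies $x_j<u_j$, then
$$-x_j\le\gamma K+\max_{0\le k\le M}\ \sum_{i=1}^k\max\{l_{S_i},-K\}.$$

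*Proof:* We may assume that $x_j<-\gamma K$. Let $t$ be the least index with $x_{F_t}\ge-\gamma K$. It exists because the root has amount $0$.

Take $i<t$ and put $\lambda=\lambda_{F_{i+1}}$. Since $x_j<u_j$, we have $x_{F_i}<u_{F_i}$, so (2) gives $r_{F_i}(\lambda)\le x_{F_i}<-\gamma K$. Thus $\lambda<0$ and the responses of all items at $\lambda$ are negative. By (3) and (4), every sibling $S$ of $F_i$ satisfies
$$|r_S(\lambda)|\ge\frac{|S|}{\kappa|F_i|}\,|r_{F_i}(\lambda)|>K.$$
Therefore $x_S\le\max\{l_S,-K\}$. The siblings of $F_0,\dots,F_{t-1}$ form an initial segment $S_1,\dots,S_k$ of the list, and
$$-\gamma K\le x_{F_t}=x_j+\sum_{i\le k}x_{S_i}\le x_j+\sum_{i\le k}\max\{l_{S_i},-K\}.\qquad∎$$

Under a random assignment, Lemma 3 bounds the deficit of an item by the maximum of a random walk. The steps of the walk are dependent, and we handle this with two published results. Random variables are *negatively associated* if nondecreasing functions of two disjoint subsets of them always have nonpositive covariance.

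- (Joag-Dev and Proschan [6].) The entries of a uniformly permuted list of real numbers are negatively associated. So are nondecreasing functions of disjoint subsets of negatively associated variables. For positive negatively associated variables, the expected product is at most the product of the expectations.

- (Shao [11].) Let $V_1,\dots,V_M$ be negatively associated, and let $V_1^*,\dots,V_M^*$ be independent with the same marginal distributions. If $f$ is nondecreasing and convex, then $\mathbb Ef(\max_k\sum_{i\le k}V_i)\le\mathbb Ef(\max_k\sum_{i\le k}V_i^*)$, provided that the right side exists.

**Lemma 4:** Let $\alpha,K>0$ and $\omega\ge0$, with $\alpha K\ge2\ln2$. Let the real numbers $v_1,\dots,v_m$ satisfy $\sum_i(e^{\alpha v_i}-1)\le\omega$. Permute them uniformly at random and cut the list into blocks of prescribed sizes $m_1,\dots,m_M$, with sums $Z_1,\dots,Z_M$. Put
$$W=\max_{0\le k\le M}\sum_{i\le k}\max\{Z_i,-K\}.$$
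Then $\Pr(W\ge w)\le2e^{\omega/2-\alpha w/4}$ for all $w\ge0$.

*Proof:* The average of the numbers $e^{\alpha v_i}$ is at most $e^{\omega/m}$. By [6], $\mathbb Ee^{\alpha Z_i}\le e^{\omega m_i/m}$.

Let $V_i=\max\{Z_i,-K\}$. We have $e^{\alpha Z_i/2}\le(1+e^{\alpha Z_i})/2$ and $e^{-\alpha K/2}\le1/2$. Hence
$$\mathbb Ee^{\alpha V_i/2}\le\tfrac12\big(1+\mathbb Ee^{\alpha Z_i}\big)\le e^{\omega m_i/m}.$$
Let $W^*$ be defined like $W$ from independent copies $V_i^*$. The products $\prod_{i\le k}\exp(\alpha V_i^*/2-\omega m_i/m)$ form a nonnegative supermartingale that starts at 1. The maximal inequality gives $\Pr(W^*\ge w)\le e^{\omega-\alpha w/2}$, and so
$$\mathbb Ee^{\alpha W^*/4}\le\int_0^\infty\min\{1,e^\omega s^{-2}\}\,ds=2e^{\omega/2}.$$
The $V_i$ are negatively associated by [6]. Applying [11] with $f(s)=e^{\alpha s_+/4}$ yields $\mathbb Ee^{\alpha W/4}\le2e^{\omega/2}$. Markov's inequality completes the proof. ∎

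Now fix a feasible $y\ne0$, in the translated variables. Let $b_j=y_j-l_j\ge0$, and for $K>0$ define
$$A(K)=\sum_j\min\{y_j^2/K,\ |y_j|\},\qquad B(K)=\sum_j\min\{b_j,K\},\qquad\rho(K)=|\{j:b_j>K\}|.$$
At scale $K$, the function $A$ measures how much the amounts $y_F$ fluctuate under a random assignment, and $B$ measures the room available to absorb the fluctuations. For $L>0$, let $x^L$ be the output of the algorithm with the lower bounds $\min\{l_j,L\}$.

**Lemma 5:** Assume (3) and (4), and let the assignment be uniformly random. Let $q\ge1$ and $T=\gamma+12q+4$. For $0<L\le K$, the expected number of items with $x^L_j<-TK$ is at most
$$g(K)=|\{j:|y_j|>K\}|+\rho(K)\min\Big\{1,\frac{400A(K)}{B(K)}\Big\}^q,$$
where the second term is zero if $\rho(K)=0$.

*Proof:* Write $A=A(K)$ and $B=B(K)$. Items with $|y_j|>K$ are counted in the first term. If $|y_j|\le K$ and $b_j\le K$, then $x^L_j\ge\min\{l_j,0\}\ge-2K>-TK$. It remains to consider an item with $|y_j|\le K$ and $b_j>K$, and we may assume that $B>400A$.

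Define $\beta$ by $e^{3\beta}=B/(4A)$, so that $\beta>2\ln2$, and put $\alpha=\beta/K$. For $i\ne j$ let
$$v_i=\min\{l_i,L\},\qquad a_i=y_i/K,\qquad s_i=\min\{b_i/K,1\},\qquad h_i=\min\{a_i^2,|a_i|\}.$$
Then $\alpha v_i\le\beta$ and $\alpha v_i\le\beta a_i-s_i$. We claim that
$$e^{\alpha v_i}-1\le\beta a_i-s_i/4+e^{3\beta}h_i.\tag{5}$$

If $a_i>1$, the left side is at most $e^\beta$, while $h_i\ge1$ and $\beta a_i\ge s_i/4$. So (5) holds.

Suppose that $a_i\le1$. Then $e^{\beta a_i}-1-\beta a_i\le\beta^2e^\beta h_i$. For $|a_i|\le1$ this is Taylor's formula, and for $a_i<-1$ the left side is at most $\beta|a_i|$. Since $e^{-s_i}\le1-s_i/2$,
$$e^{\alpha v_i}-1\le\beta a_i+\beta^2e^\beta h_i-e^{\beta a_i}s_i/2.$$
If $e^{\beta a_i}\ge1/2$, the last term is at most $-s_i/4$. Otherwise $|a_i|>(\ln2)/\beta$, so that $\beta^2h_i\ge(\ln2)^2>s_i/4$. In both cases the last term is at most $-s_i/4+\beta^2h_i$. As $\beta^2(e^\beta+1)\le e^{3\beta}$, this proves (5).

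Because $y$ has sum zero, $\sum_{i\ne j}a_i=-y_j/K\le1$. Also $\sum_{i\ne j}s_i=B/K-1$ and $\sum_{i\ne j}h_i\le A/K$. Summing (5),
$$\sum_{i\ne j}(e^{\alpha v_i}-1)\le\beta+\frac14+\frac{e^{3\beta}A-B/4}{K}=\beta+\frac14\le2\beta.$$

Condition on the leaf that holds $j$. The sizes of $S_1,\dots,S_M$ are then fixed, and the other items are uniformly permuted. If $x_j^L<-TK$, then $x^L_j<y_j\le u_j$. Lemma 3, applied to the truncated lower bounds, then shows that the variable $W$ of Lemma 4 exceeds $(12q+4)K$. With $\omega=2\beta$, this has probability at most
$$2e^{\beta-(3q+1)\beta}=2(4A/B)^q\le(400A/B)^q.\qquad∎$$

**Theorem 6:** Assume (3) and (4), and let the assignment be uniformly random. Let $p\ge1$ and $\nu=\min\{p,2\}$. For every feasible $y$,
$$\mathbb E\|x^H-x^1\|_p^p\le C_p\,(\theta\kappa)^p\,\|y-x^1\|_\nu^p.$$
The constant $C_p$ depends only on $p$ and is bounded on $1\le p\le2$. In particular, for $p>2$ the right side is at most $C_p(\theta\kappa)^pn^{p/2-1}\|y-x^1\|_p^p$.

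*Proof:* Theorem 2 covers the cases $p=1$ and $y=0$, so we exclude them. Write $x=x^H$, and take $q=2p/\nu$ in Lemma 5.

Since $l_j\le y_j$, Lemma 1 gives $\sum_j(x_j^L-x_j)_+\le\sum_j(y_j-L)_+$. By Lemma 5,
$$\mathbb E\sum_j(-x^L_j-TL)_+=T\int_L^\infty\mathbb E\,|\{j:x^L_j<-TK\}|\,dK\le T\int_L^\infty g(K)\,dK.$$
Together these yield
$$\mathbb E\sum_j(-x_j-TL)_+\le\sum_j(y_j-L)_++T\int_L^\infty g(K)\,dK.\tag{6}$$
For every real $s$,
$$s_+^p=T^{p-1}p(p-1)\int_0^\infty(s-TL)_+L^{p-2}\,dL.$$
Multiply (6) by $T^{p-1}p(p-1)L^{p-2}$ and integrate over $L$. We obtain
$$\mathbb E\sum_j(-x_j)_+^p\le T^{p-1}\|y\|_p^p+T^p\int_0^\infty pK^{p-1}g(K)\,dK.\tag{7}$$
The first term of $g$ contributes $\|y\|_p^p$ to the integral.

The second term of $g$ requires more care, because a separate estimate at each scale would lose a logarithm when $p=2$. Let $\sigma=\|y\|_\nu^\nu$ and $\Phi(K)=K^{\nu-1}B(K)$. Since $1\le\nu\le2$, we have $A(K)\le\sigma K^{1-\nu}$, that is, $A/B\le\sigma/\Phi$.

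The function $\Phi$ is nondecreasing and locally absolutely continuous. Since $B'=\rho$ almost everywhere, $\Phi'\ge K^{\nu-1}\rho$. Where $\rho(K)\ge1$ we also have $B(K)\ge K$, and so $\Phi(K)\ge K^\nu$. It follows that
$$K^{p-1}\rho(K)\le\Phi(K)^{p/\nu-1}\,\Phi'(K)\quad\text{almost everywhere}.$$
Changing the variable to $t=\Phi(K)$, the second term of $g$ contributes at most
$$p\int_0^\infty t^{p/\nu-1}\min\{1,400\sigma/t\}^{2p/\nu}\,dt=2\nu\,(400\sigma)^{p/\nu}.$$

Now $\|y\|_p\le\|y\|_\nu$ and $T\le\gamma(5+24p/\nu)$. Adding (7) and its mirror image proves the theorem with
$$C_p=2\,(2+4\cdot400^{p/\nu})\,(5+24p/\nu)^p.$$
The last assertion is Hölder's inequality. ∎

We now pass from distances to costs.

**Theorem 7:** Let each $G_j$ be twice differentiable on the real line, with $0<\mu\le D^2G_j\le\kappa\mu$. If the hierarchy satisfies (3) and the assignment is uniformly random, then
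$$\mathbb E\sum_jG_j(x^H_j)-z^1\le C_2\,\theta^2\kappa^3\,(z-z^1).$$

*Proof:* Every $r_j$ is defined on the real line and has slope between $1/(\kappa\mu)$ and $1/\mu$, so (4) holds. All the derivatives $DG_j(x^1_j)$ are equal. Hence, for every $x$ with sum $P^0$, Taylor's formula gives
$$\frac\mu2\|x-x^1\|_2^2\le\sum_jG_j(x_j)-z^1\le\frac{\kappa\mu}2\|x-x^1\|_2^2.$$
Apply the upper estimate to $x^H$ and the lower estimate to the optimal solution $y$ of (N), and use Theorem 6 with $p=2$. ∎

The randomness may lie in the data instead of the grouping. Fix a hierarchy that satisfies (3). Suppose that the triples $(G_j,lb_j,ub_j)$ are random and exchangeable given $P^0$, and that feasibility and the curvature bounds hold almost surely. Conditioning on $P^0$ and on the unordered data shows that Theorem 7 remains true with $\mathbb E(z-z^1)$ on the right. No further assumption on the distribution of the bounds is needed.

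## 3. LOWER BOUNDS

A single instance shows that the orders in $n$ in Theorems 2 and 6 are exact. Let $n=2m+2$ with $m\ge1$, $P^0=0$, and $G_j(s)=s^2$ and $ub_j=n$ for all $j$. Thus $x^1=0$ and $\kappa=1$. There are $m$ items with lower bound $1$, $m$ items with lower bound $-1$, and one item with lower bound $0$. The last item, called the *sink*, has lower bound $-n$.

Give the sink $0$ and every other item its lower bound. This is a feasible $y$ with $\|y\|_p^p=2m$. Therefore the ratio
$$R_p=\mathbb E\|x^H\|_p^p\ \big/\ \min\{\|y\|_p^p:\ y\text{ feasible}\}$$
is at least $\mathbb E|x^H_{\rm sink}|^p/(2m)$. For a fixed assignment the expectation is omitted. A *chain* is a hierarchy in which every node other than a leaf has two children, at least one of which is a leaf.

**Theorem 8:** For this instance:

a) If the root has two children of size $n/2$, some assignment has $R_p\ge m^{p-1}/2$ for all $p\ge1$.

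b) If the root has two children of size $n/2$ and the assignment is uniformly random, then $R_p\ge\frac18(m/2)^{p/2-1}$ for $p\ge2$.

c) If the hierarchy is a chain and the assignment is uniformly random, then $R_p\ge(\lfloor n/4\rfloor/6)^p/n$ for $p\ge1$.

*Proof:* For a) and b), let $F$ be the child of the root that contains the sink, let $F'$ be the other child, and put $s=-lb_{F'}$. If $s>0$, the amount $0$ lies within the bounds of both children, so both receive $0$. The lower bounds of the other items of $F$ add up to $s$. Hence $x^H_{\rm sink}\le-s$.

a) Place all the items with lower bound $-1$ or $0$ in $F'$. Then $s=m$.

b) The set $F'$ is a uniform sample of $m+1$ of the $2m+1$ items other than the sink. Thus $s$ has a symmetric distribution, with variance $m(m+1)/(2m+1)\ge m/2$. By Jensen's inequality, $\mathbb Es_+^p\ge\frac12(m/2)^{p/2}$.

c) Let $k=\lfloor n/4\rfloor$. With probability at least $3/4$, the sink is not among the $k$ leaves nearest to the root. Assume this event. We show by induction, for $0\le i\le k$, that the node with $n-i$ items receives an amount $\xi_i\in[-i,0]$.

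Let $i<k$, and let $j$ be the leaf child of that node. The other child contains the sink, so its lower bound is at most $-n/2$. If its bounds are ignored, step 1 gives
$$x_j=\max\{lb_j,\ \xi_i/(n-i)\},\qquad\xi_{i+1}=\xi_i-x_j\in[-i-1,0].$$
The ignored bounds are satisfied, so this is the solution of step 1.

Since $\xi_i/(n-i)\ge-1/3$, each item with lower bound $-1$ among these $k$ leaves exceeds its bound by at least $2/3$. The conditional expected number of such items is $km/(2m+1)\ge k/3$. The lower bounds of the items other than the sink add up to zero, so $-x^H_{\rm sink}$ equals the total excess of those items over their bounds. Therefore
$$\mathbb E|x^H_{\rm sink}|\ge\frac34\cdot\frac23\cdot\frac k3=\frac k6,$$
and Jensen's inequality completes the proof. ∎

Table 1 combines Theorems 2, 6 and 8.

**Table 1.** Order of the largest ratio $R_p$ over all bounds, for $G_j(s)=s^2$, $P^0=0$, fixed $p$, and $n$ a power of two.

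| Hierarchy | Assignment | $1\le p\le2$ | $p>2$ |
|---|---|---|---|
| complete binary tree | worst | $n^{p-1}$ | $n^{p-1}$ |
| chain | random | $n^{p-1}$ | $n^{p-1}$ |
| complete binary tree | random | $1$ | $n^{p/2-1}$ |

Two further examples concern the constants. In both, $P^0=0$, the families are pairs of items attached directly to the root, and all bounds not specified are $\pm3$. Every pair then receives the amount $0$.

First take two pairs and costs $s^2$. Let one item of the first pair have lower bound $1$, and one item of the second pair have upper bound $-1$. Then $\|x^H\|_1=4$, while a feasible point of norm $2$ exists. Thus the factor 2 in Theorem 2 cannot be reduced.

Next take an even $n\ge4$. Give half of the items the cost $\kappa s^2$ and the others the cost $s^2$, and give one item of the second kind the lower bound $1$. Then $z^1=0$ and $z\le2$. The partner of that item receives $-1$, and under a random assignment it has cost $\kappa s^2$ with probability at least $1/2$. The ratio in Theorem 7 is therefore at least $\kappa/4$. For $\kappa=1$ it equals $2(n-1)/n$.

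It follows that the factor in Theorem 7 must grow at least linearly in $\kappa$. By Theorem 8c), it must also grow at least linearly in $\theta$. We have not determined the best exponents of $\theta$ and $\kappa$. The value of $C_2$ supplied by our proof is very large, while the examples show only that it must be at least 2. Theorem 7 establishes that the loss stays bounded as the number of items and levels grows, and should not be read as a numerical estimate of that loss.
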